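# Local Convergence of Wirtinger Flow for the Noiseless Constant Modulus Cost: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the Feres–Ding local regularity condition for the constant modulus cost with noiseless, unit-energy, square QAM sources. The proof keeps their radius, numerical constants, linear sample size and exponential probability bound. One linearization estimate replaces the separate curvature and smoothness arguments. For QPSK, their contraction statement follows unchanged. For larger constellations and at least two sources, we show that contraction toward an ideal demixer is false as stated, and we prove it with an additive term. We also prove exact contraction toward the minimizers of the sample cost, with sample-size and probability constants that then depend on the number of sources and the constellation.

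**Index Terms**—Constant modulus algorithm, Wirtinger Flow, regularity condition, blind demixing.

## I. INTRODUCTION

A receiver serving many unscheduled devices must separate colliding packets, and short packets leave little room for pilots. Godard's constant modulus algorithm (CMA) [2] avoids pilots by penalizing fluctuations in the output magnitude. The minima of its noiseless mean cost have long been understood [3]. A receiver, however, can only minimize an average over finitely many samples.

Feres and Ding [1] studied this sample cost through its resemblance to phase retrieval. Their main result, [1, Theorem 1], asserts a local regularity condition and a contraction of gradient descent once the sample size is proportional to the number of sources. Their proof adapts the Wirtinger Flow (WF) analysis of Candès, Li and Soltanolkotabi [4], which was extended to sub-Gaussian measurements in [5]. After concentrating the Hessian, it uses three auxiliary corollaries to derive a curvature inequality and a smoothness inequality, whose fourth-order terms are tuned to cancel. We know of no other proof of the theorem.

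Two ideas from phase retrieval are close to our approach. Ma, Wang, Chi and Chen [6] exploit the good conditioning of the cost wherever the error has a small inner product with every measurement vector. Yonel and Yazici [7] obtain regularity deterministically from a Lipschitz bound and a curvature bound. Their hypothesis requires nearly Gaussian fourth moments, which QAM symbols do not have.

Our starting point is that, within the radius chosen in [1], the error changes every output sample by at most $1/10$. A scalar identity then shows that gradient differences are close to an explicit diagonal map. Curvature and smoothness are both read off its diagonal. No fourth-order sum has to be estimated, and the constellations are distinguished only in the final arithmetic.

One part of the statement needs correction. The proof in [1] identifies minimizers of the sample cost with ideal demixers. Unless the symbols have constant modulus, the sample gradient generally does not vanish at an ideal demixer. This is the effect behind the known excess mean-square error of CMA [8]. We treat both kinds of center with the same argument.

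Section II gives the model, and Section III recalls the claims of [1]. Section IV contains the results, including the regularity condition for multiple sources. Section V concludes, and the appendices hold the supporting proofs.

*Notations:* We regard $\mathbb C^L$ as $\mathbb R^{2L}$ with inner product $\langle u,v\rangle=\mathrm{Re}(u^{\mathsf H}v)$. For matrices, $\langle U,V\rangle=\mathrm{Re}\,\mathrm{tr}(U^{\mathsf H}V)$, with norm $\|\cdot\|_F$. Euclidean and operator norms are written $\|\cdot\|$. The coordinate vectors are $e_1,\dots,e_L$, and $\mathrm{off}(A)$ is $A$ with its diagonal set to zero.

## II. SYSTEM MODEL

### A. Source Signals

Let $s_1,\dots,s_K\in\mathbb C^L$ have independent entries $s_m[k]$, uniform on a square QAM constellation of size $Q\ge4$. We take $\mathbb E|s|^2=1$. This normalization is implicit in the numerical constants of [1], since the gradient scales with the square of the symbol energy.

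By symmetry, $\mathbb Es=\mathbb Es^2=0$. The fourth moment $R$ and the peak amplitude $B$ satisfy

$$R=\frac{7Q-13}{5(Q-1)}\in[1,1.4),\qquad B^2=\frac{3(\sqrt Q-1)}{\sqrt Q+1}\in[1,3).$$

For $Q=4$ (QPSK), $R=B=1$. In all cases $\|s_k\|\le B\sqrt L$.

### B. Constant Modulus Cost

A demixer $w$ applied to a noiseless channel $H$ of full column rank has combined response $q=H^{\mathsf H}w$. Like [1, Theorem 1], all our statements concern gradient descent in $q$. The cost and its Wirtinger gradient are

$$f(q)=\frac1{2K}\sum_{k=1}^K\big(|s_k^{\mathsf H}q|^2-R\big)^2,\qquad \nabla f(q)=\frac1K\sum_{k=1}^K\psi(s_k^{\mathsf H}q)\,s_k,$$

where $\psi(a)=(|a|^2-R)a$. Note that $\nabla f(\mathrm e^{i\theta}q)=\mathrm e^{i\theta}\nabla f(q)$.

We call the vectors $\mathrm e^{i\theta}e_\ell$ *ideal demixers*. Given a center $z$, put

$$\mathrm{dist}(q,z)=\min_\phi\|q-\mathrm e^{i\phi}z\|,\qquad E(\epsilon)=\{q:\mathrm{dist}(q,z)\le\epsilon\}.$$

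The minimum is attained at $\phi(q)=\angle(z^{\mathsf H}q)$.

## III. WF-BASED CONVERGENCE CONDITIONS

We use the parameters of [1, Theorem 1]:

$$\epsilon=\frac1{10B\sqrt L},\qquad \begin{cases}\alpha\ge3,\ \ \beta\ge235,&Q=4,\\ \alpha\ge83,\ \ \beta\ge959,&Q>4,\end{cases}\qquad 0<\mu\le\frac2\beta. \tag{1}$$

For $q\in E(\epsilon)$, write

$$h=q-\mathrm e^{i\phi(q)}z,\qquad \Delta=\nabla f(q)-\nabla f(\mathrm e^{i\phi(q)}z),\qquad q^+=q-\mu\nabla f(q).$$

For $K\ge C_1L$, that theorem makes two claims about all $q\in E(\epsilon)$, with probability at least $1-6\mathrm e^{-c_1K}$. The first is the *regularity condition*

$$\langle\Delta,h\rangle\ge\frac1\alpha\|h\|^2+\frac1\beta\|\Delta\|^2. \tag{2}$$

The second is the *contraction*

$$q^+\in E(\epsilon),\qquad \mathrm{dist}^2(q^+,z)\le\Big(1-\frac{2\mu}\alpha\Big)\mathrm{dist}^2(q,z). \tag{3}$$

The center $z$ is introduced in [1] as a minimizer of $f$. It is then taken to be independent of the samples and equal to an ideal demixer [1, Section IV-C and Appendix A]. For $Q=4$ these descriptions are compatible, because ideal demixers have zero cost. For $Q>4$ they must be distinguished.

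## IV. THEORETICAL CONVERGENCE ANALYSIS

### A. Convergence for Single Source Recovery

**Theorem 1.** *Assume the model of Section II and the parameters (1). There are absolute constants $C_1,c_1>0$ such that, for $K\ge C_1L$, the following holds with probability at least $1-\mathrm e^{-c_1K}$. For every $z$ within distance $\epsilon/100$ of an ideal demixer and every $q\in E(\epsilon)$, the regularity condition (2) holds, and*

$$\mathrm{dist}(q^+,z)\le\sqrt{1-2\mu/\alpha}\;\mathrm{dist}(q,z)+\mu\|\nabla f(z)\|. \tag{4}$$

*In particular, (3) holds if also $\nabla f(z)=0$, as is the case when $Q=4$ and $z$ is an ideal demixer.*

The proof has three steps.

1) **Concentrating the derivative at an ideal demixer.** Its mean is diagonal, and Lemma 1 controls the deviation.
2) **Linearizing the gradient.** Lemma 2 shows that the same diagonal map approximates all nearby gradient differences.
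3) **Reading off the constants.** The diagonal entries give (2), and expanding a square gives (4).

Let $S=\frac1K\sum_ks_ks_k^{\mathsf H}$. Fix $\ell$ and put $d_k=s_k^{\mathsf H}e_\ell$. The derivative of $\nabla f$ at $e_\ell$ is the symmetric real-linear map

$$T_\ell h=\frac1K\sum_{k=1}^K\Big[(2|d_k|^2-R)\,s_k^{\mathsf H}h+d_k^2\,\overline{s_k^{\mathsf H}h}\Big]s_k .$$

Independence and $\mathbb Es=\mathbb Es^2=0$ give

$$\mathbb ES=I,\qquad \mathbb E\{|d_k|^2s_ks_k^{\mathsf H}\}=I+(R-1)e_\ell e_\ell^{\mathsf T},\qquad \mathbb E\{d_k^2s_ks_k^{\mathsf T}\}=R\,e_\ell e_\ell^{\mathsf T}.$$

Hence $D_\ell=\mathbb ET_\ell$ multiplies $\mathrm{Re}\,h_\ell$ by $2R$, $\mathrm{Im}\,h_\ell$ by $0$, and every other coordinate by $2-R$. In particular,

$$\|D_\ell\|\le2R,\qquad \langle D_\ell h,h\rangle\ge(2-R)\big(\|h\|^2-(\mathrm{Im}\,h_\ell)^2\big). \tag{5}$$

The first lemma is the concentration fact also used in [1]. We prove it by the usual net argument.

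**Lemma 1** (Concentration at the Ideal Demixers). *For $0<\delta<1$, there are $C,c>0$ depending only on $\delta$ such that, if $K\ge CL$, then with probability at least $1-\mathrm e^{-cK}$,*

$$\|S-I\|\le\delta\quad\text{and}\quad\|T_\ell-D_\ell\|\le\delta\ \text{ for all }\ell. \tag{6}$$

*Proof.* See Appendix A. ∎

**Lemma 2** (Linearization of the Gradient). *Assume (6). If $B\sqrt L\,(\|q-e_\ell\|+\|z-e_\ell\|)\le\tau$, then*

$$\|\nabla f(q)-\nabla f(z)-D_\ell(q-z)\|\le\rho\|q-z\|,\qquad \rho=\delta+(1+\delta)(3B\tau+\tau^2).$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Work on the event (6) with $\delta=0.01$. The claims are unaffected by separate phase rotations of $z$ and $q$. We may therefore assume that $\|z-e_\ell\|\le\epsilon/100$ and $\phi(q)=0$. Then $h=q-z$ and $z^{\mathsf H}h$ is real, so

$$|\mathrm{Im}\,h_\ell|=\big|\mathrm{Im}\big((e_\ell-z)^{\mathsf H}h\big)\big|\le10^{-3}\|h\|.$$

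Since $\|q-e_\ell\|+\|z-e_\ell\|\le1.02\,\epsilon$, Lemma 2 applies with $\tau=0.102$. This gives $\rho\le0.33$ for $Q=4$ and $\rho\le0.56$ for every $Q$. By (5),

$$\langle\Delta,h\rangle\ge(2-R-10^{-6}-\rho)\|h\|^2,\qquad \|\Delta\|^2\le(2R+\rho)^2\|h\|^2\le12\|h\|^2 .$$

The first coefficient exceeds $0.66$ for $Q=4$ and $0.03$ for $Q>4$. Condition (2) follows, because

$$\frac13+\frac{12}{235}<0.66,\qquad \frac1{83}+\frac{12}{959}<0.03 .$$

Finally, as in [4, Lemma 7.10], expand the square and use (2) and $\mu\le2/\beta$:

$$\|h-\mu\Delta\|^2\le\Big(1-\frac{2\mu}\alpha\Big)\|h\|^2+\mu\Big(\mu-\frac2\beta\Big)\|\Delta\|^2\le\Big(1-\frac{2\mu}\alpha\Big)\|h\|^2 .$$

Since $q^+-z=(h-\mu\Delta)-\mu\nabla f(z)$, we obtain (4). If $Q=4$, then $|d_k|^2=R$ for all $k$, so $\nabla f(e_\ell)=0$. ∎

### B. Sources Without Constant Modulus

For ideal demixers, Theorem 1 proves every claim of [1, Theorem 1] except (3) with $Q>4$. That claim is false.

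**Proposition 1** (Failure of Exact Contraction). *Let $Q>4$, $L\ge2$, $\mu>0$ and $q=z=e_\ell$. Then $\sigma^2=\mathbb E|\psi(s)|^2>0$, and for every $r\ge0$,*

$$\mathbb P\{\mathrm{dist}(q^+,z)>r\}\ge\frac1{36}\Big(\frac{\sigma^2}K-\frac{r^2}{\mu^2(L-1)}\Big).$$

*Proof.* See Appendix C. ∎

Taking $r=0$ shows that (3) fails with probability at least $\sigma^2/(36K)$. For any $c_1>0$, this exceeds $6\mathrm e^{-c_1K}$ when $K$ is large. Taking $r=\epsilon$, $K=\lceil C_1L\rceil$ and $L\to\infty$, with $Q$ and $\mu$ fixed, also refutes $q^+\in E(\epsilon)$ with constants independent of $L$.

Thus the last term of (4) cannot be dropped. If $\alpha\|\nabla f(z)\|\le\epsilon$, then (4) and $\sqrt{1-2\mu/\alpha}\le1-\mu/\alpha$ show by induction that iterates starting in $E(\epsilon)$ remain there, with

$$\mathrm{dist}(q^t,z)\le(1-\mu/\alpha)^t\,\mathrm{dist}(q^0,z)+\alpha\|\nabla f(z)\|.$$

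If $z$ is instead read as a minimizer of the sample cost, both claims hold for every constellation.

**Corollary 1** (Minimizers of the Sample Cost). *Assume the model of Section II and the parameters (1). There are $C',c'>0$, depending on $L$ and $Q$, such that for $K\ge C'L$, with probability at least $1-2\mathrm e^{-c'K}$, the cost $f$ attains its minimum and every global minimizer $z$ satisfies (2) and (3) for all $q\in E(\epsilon)$.*

*Proof.* See Appendix C. ∎

Unlike the constants of Theorem 1, $C'$ and $c'$ are not claimed to be uniform in $L$.

### C. Extension to Multiple Source Recovery

Let $2\le J\le L$, and collect $J$ demixers in $X=[q_1,\dots,q_J]$. Let $G(X)$ have columns

$$G_j(X)=\nabla f(q_j)+\gamma\sum_{m\ne j}Sq_mq_m^{\mathsf H}Sq_j,\qquad 0\le\gamma\le2.$$

The update direction in [1, Theorem 2] has $\gamma=1$. Differentiating the penalized cost of [1], which counts each pair twice, gives $\gamma=2$.

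Let the columns of $Z$ be ideal demixers of distinct sources. Define $\mathrm{dist}(X,Z)=\min_\Phi\|X-Z\Phi\|_F$, where $\Phi$ ranges over diagonal unitary matrices.

**Theorem 2.** *Assume the model of Section II, with $\epsilon$ as in (1). Let $\alpha\ge4$ if $Q=4$ and $\alpha\ge227$ otherwise. Let $\beta\ge730$ and $0<\mu\le2/\beta$. There are absolute constants $C_2,c_2>0$ such that, for $K\ge C_2L$, the following holds with probability at least $1-\mathrm e^{-c_2K}$. Whenever $\mathrm{dist}(X,Z)=\|X-Z\Phi\|_F\le\epsilon/J$, the differences $W=X-Z\Phi$ and $\Delta=G(X)-G(Z\Phi)$ satisfy*

$$\langle\Delta,W\rangle\ge\frac1\alpha\|W\|_F^2+\frac1\beta\|\Delta\|_F^2, \tag{7}$$

*and*

$$\mathrm{dist}(X-\mu G(X),Z)\le\sqrt{1-2\mu/\alpha}\;\mathrm{dist}(X,Z)+\mu\|G(Z)\|_F. \tag{8}$$

*Proof.* See Appendix D. ∎

Inequality (7) is the regularity condition of [1, Theorem 2], with a smaller threshold for $\beta$ that does not grow with $J$.

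The additive term in (8), absent from [1], is needed even for QPSK. For $Q=4$, $\gamma>0$ and $Z=[e_1,e_2]$, the $(2,1)$ entry of $G(Z)$ is $\gamma S_{21}$. When $K$ is odd, $KS_{21}$ is a sum of an odd number of elements of $\{\pm1,\pm i\}$ and cannot vanish. A step from $Z$ then ends at positive distance from $Z$.

## V. CONCLUSION

Near an ideal demixer, differences of the noiseless constant modulus gradient are close to a diagonal map. This one estimate gives the regularity condition of Feres and Ding with their constants. It gives exact contraction when the center is stationary, and contraction up to an additive term otherwise. The analysis is local and does not address initialization or channel noise.

## APPENDIX A: PROOF OF LEMMA 1

We use three standard facts.

- *Hoeffding's inequality* [9]. If $\xi_m$ are independent, centered and real, with $|\xi_m|\le b_m$, then $\mathbb P\{|\sum_m\xi_m|>t\}\le2\exp\big(-t^2/(2\sum_mb_m^2)\big)$.
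- *Bernstein's inequality* [10, Corollary 5.17]. If $\xi_1,\dots,\xi_K$ are i.i.d. and real, with $\mathbb P\{|\xi_k|>t\}\le4\mathrm e^{-t/b}$ for all $t>0$, then their average deviates from its mean by more than $u\in(0,1]$ with probability at most $2\mathrm e^{-c_0u^2K}$. Here $c_0>0$ depends only on $b$.
- *Nets* [10, Lemmas 5.2 and 5.4]. There is a set $\mathcal N$ of at most $9^n$ unit vectors in $\mathbb R^n$ such that $\|A\|\le2\max_{h\in\mathcal N}|\langle Ah,h\rangle|$ for every symmetric $A$.

Fix a unit vector $h$. Hoeffding's inequality, applied to real and imaginary parts, gives $\mathbb P\{|s_k^{\mathsf H}h|^2>t\}\le4\mathrm e^{-t/12}$. Each of $\langle Sh,h\rangle$ and $\langle T_\ell h,h\rangle$ is an average of i.i.d. terms of modulus at most $8|s_k^{\mathsf H}h|^2$.

Apply Bernstein's inequality with $b=96$ and $u=\delta/2$, and take a union bound over the net and the $L+1$ operators. Then (6) fails with probability at most

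$$2(L+1)\,9^{2L}\,\mathrm e^{-c_0\delta^2K/4}.$$

This is at most $\mathrm e^{-c_0\delta^2K/8}$ when $K\ge CL$ and $C=C(\delta)$ is large enough. ∎

## APPENDIX B: PROOF OF LEMMA 2

For complex $a$ and $b$, direct expansion gives

$$\psi(a)-\psi(b)=(|a|^2+|b|^2-R)(a-b)+ab\,\overline{(a-b)}. \tag{9}$$

This factorization is familiar from estimates for the cubic Schrödinger equation.

Put $h=q-z$, $a=s_k^{\mathsf H}q$ and $b=s_k^{\mathsf H}z$, so that $a-b=s_k^{\mathsf H}h$. Replacing $a$ and $b$ by $d_k$ in the two coefficients of (9) produces the bracket in the definition of $T_\ell h$.

To bound the change, write $a=d_k+u$ and $b=d_k+v$. Since $\|s_k\|\le B\sqrt L$, we have $|u|+|v|\le\tau$. As $|d_k|\le B$,

$$\begin{aligned}\big||a|^2+|b|^2-2|d_k|^2\big|+|ab-d_k^2|&\le3B(|u|+|v|)+|u|^2+|v|^2+|u||v|\\&\le3B\tau+\tau^2 .\end{aligned}$$

For every unit vector $p$, the Cauchy–Schwarz inequality now gives

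$$\begin{aligned}|\langle p,\nabla f(q)-\nabla f(z)-T_\ell h\rangle|&\le(3B\tau+\tau^2)\,\frac1K\sum_k|s_k^{\mathsf H}p|\,|s_k^{\mathsf H}h|\\&\le(3B\tau+\tau^2)\,\|S\|\,\|h\|.\end{aligned}$$

By (6), $\|S\|\le1+\delta$ and $\|T_\ell h-D_\ell h\|\le\delta\|h\|$. The lemma follows. ∎

## APPENDIX C: PROOFS OF PROPOSITION 1 AND COROLLARY 1

*Proof of Proposition 1.* For $Q>4$, a corner symbol has $|s|^2=B^2\ge3/2>R$, so $\sigma^2>0$.

Let $v$ be $\nabla f(e_\ell)$ with its $\ell$-th coordinate deleted. Then $\mathrm{dist}(q^+,z)\ge\mu\|v\|$. For $m\ne\ell$,

$$v_m=\frac1K\sum_k\psi(d_k)\,s_m[k]$$

is an average of i.i.d. centered terms with variance $\sigma^2$ and modulus at most $6$. Therefore

$$\frac{(L-1)\sigma^2}K=\mathbb E\|v\|^2\le\frac{r^2}{\mu^2}+36(L-1)\,\mathbb P\{\mu\|v\|>r\}.$$

Rearranging proves the claim. ∎

*Proof of Corollary 1.* We use the standard consistency argument for empirical minimizers. Let $F=\mathbb Ef$. The identity $\mathbb E|s_k^{\mathsf H}q|^4=2\|q\|^4-(2-R)\sum_m|q_m|^4$ gives the classical form of the mean cost (cf. [2], [3]):

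$$2\big(F(q)-F(e_1)\big)=R(\|q\|^2-1)^2+(2-R)\sum_{m\ne n}|q_m|^2|q_n|^2 .$$

The right side vanishes only at ideal demixers and grows like $\|q\|^4$. Let $\Omega$ be the closed set of points at distance at least $\epsilon/100$ from all ideal demixers. By compactness and this growth, there is $\eta=\eta(L,Q)>0$ such that

$$F(q)-F(e_1)\ge4\eta(1+\|q\|^4)\qquad\text{for all }q\in\Omega.$$

The function $f$ is a polynomial of degree at most four in $2L$ real variables, and each coefficient is an average of bounded i.i.d. variables. Apply Hoeffding's inequality to each coefficient. With probability at least $1-N\mathrm e^{-cK}$, where $N$ and $c>0$ depend on $L$ and $Q$,

$$|f(q)-F(q)|\le\eta(1+\|q\|^4)\qquad\text{for all }q.$$

On this event, $f(q)-f(e_1)\ge3\eta(1+\|q\|^4)-2\eta>0$ on $\Omega$. The complement of $\Omega$ is bounded, so $f$ attains its minimum. Every minimizer is stationary and lies within $\epsilon/100$ of an ideal demixer. Theorem 1 and a union bound finish the proof, for $C'$ large and $c'$ small enough. ∎

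## APPENDIX D: PROOF OF THEOREM 2

Work on the event (6) with $\delta=0.001$. Since $G(X\Phi)=G(X)\Phi$ for diagonal unitary $\Phi$, we may assume $Z=[e_{\ell_1},\dots,e_{\ell_J}]$ and $\Phi=I$. The $\ell_j$-th entry of the column $w_j$ of $W$ is then real. Also $r=\|W\|_F\le1/(20\sqrt2)$, because $L\ge J\ge2$.

Lemma 2 applies to each column with $\tau=0.05$, for which $\rho\le0.27$.

The penalty contributes $\gamma P(X)$ to $G(X)$, where $P(X)=SX\,\mathrm{off}(X^{\mathsf H}SX)$. Set

$$U=\mathrm{off}(Z^{\mathsf H}W+W^{\mathsf H}Z),\qquad V=\mathrm{off}(X^{\mathsf H}SX-Z^{\mathsf H}SZ).$$

Then

$$P(X)-P(Z)-ZU=(SX-Z)U+SX(V-U)+SW\,\mathrm{off}(Z^{\mathsf H}SZ). \tag{10}$$

From $Z^{\mathsf H}Z=I$ and (6), we have

$$\begin{aligned}\|U\|_F&\le2r,&\|SX-Z\|&\le\delta+(1+\delta)r\le0.038,\\ \|\mathrm{off}(Z^{\mathsf H}SZ)\|&\le2\delta,&\|V-U\|_F&\le2\delta r+(1+\delta)r^2\le0.038\,r.\end{aligned}$$

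So (10) has Frobenius norm at most $(0.076+0.040+0.003)r\le0.12\,r$. As $\gamma\le2$,

$$\big\|\Delta-[D_{\ell_1}w_1,\dots,D_{\ell_J}w_J]-\gamma ZU\big\|_F\le(0.27+0.24)r=0.51\,r .$$

The matrix $U$ is Hermitian with zero diagonal, so $\langle ZU,W\rangle=\frac12\|U\|_F^2\ge0$. Together with (5), this yields

$$\langle\Delta,W\rangle\ge(1.49-R)r^2,\qquad \|\Delta\|_F^2\le(2.8+4+0.51)^2r^2\le54r^2 .$$

The first coefficient is $0.49$ for $Q=4$ and exceeds $0.09$ otherwise. Now (7) follows from

$$\frac14+\frac{54}{730}<0.49,\qquad\frac1{227}+\frac{54}{730}<0.09 .$$

Expanding $\|W-\mu\Delta\|_F^2$ as in the proof of Theorem 1 gives (8). ∎
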